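# On the Gap-Dependent Complexity of Value Iteration with Best-Action Backups

Claude

*Autonomous unpublished manuscript*

***Abstract*— Grześ and Hoey proved that value iteration still converges when only the best actions are backed up, provided that the initial Q-values are optimistic. Their theorem gives no rate. This paper strengthens it to a nearly tight complexity bound for finite discounted and stochastic shortest path problems. (1) One optimistic optimal action per state is enough for convergence, and it is also necessary when backups may only lower values. (2) Under this condition, given a bound $E$ on the initial error and a horizon $H$, a new best-action rule certifies any accuracy $\epsilon\le E/(2H)$ with $O(C\log\log(4E/\epsilon))$ single-action backups per state. Here $C$ is the largest, over states, of a sum in which an action with gap $\Delta$ contributes at most $1+\min\{E/\Delta,\,H\ln(E/\epsilon)\}$. The rule does not know the gaps. (3) For discount factors of at least $1/2$ and every list of gaps, there is an MDP on which all sequences of backups need $C/3$ backups per state. (4) Standard value iteration and both update rules of Grześ and Hoey can require the product of the horizon and the number of actions where the new rule requires only their sum, up to logarithmic factors.**

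## I. Introduction and Motivation

This paper is about the cost of planning in finite Markov Decision Processes (MDPs) with many actions [1]. The basic operation is the backup of one action,

$$Q(x,a)\leftarrow R_x(a)+\gamma\sum_{x'}T_{x,a}(x')V(x'),\qquad V(x)=\max_aQ(x,a), \tag{1}$$

where $R$ is the reward, $T$ is the transition probability and $\gamma\le1$ is the discount factor. We measure cost by the number of such backups. With $A$ actions, horizon $H=1/(1-\gamma)$ and initial error $E$, value iteration (VI) reaches error $\epsilon$ after about $AH\ln(E/\epsilon)$ backups per state.

A natural way to save work is to apply Equation 1 only to actions with the highest current Q-value. Grześ and Hoey studied two such rules [2], [3]. BAO stays in a state until the values of its best actions have stabilised. BAOnce backs up one or all best actions once and moves on. Theorem 2 of [3] states that both converge to $V^*$ when initially $Q\ge Q^*$. It leaves open whether best-action backups can provably avoid the product $AH$.

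Other methods that skip actions leave the same question open. Action elimination [4], [5] discards an action once the error bounds are small compared with its gap $\Delta(x,a)=V^*(x)-Q^*(x,a)$, and the wait for such bounds can grow with $H$. Strehl, Li and Littman [6] give gap-independent PAC bounds for variants of RTDP. Doubly-asynchronous VI [7] samples actions, and its complexity bound matches that of VI up to logarithms. CG-iLAO\* [8] adds actions by constraint generation, and the savings reported there are empirical. Interior point and sampling methods, including their recent combination with action elimination [9], use operations other than Equation 1, so our lower bounds do not concern them.

We show that the product can be avoided by choosing carefully *when to leave a state*. Define

$$\phi_\epsilon(\Delta)=\int_\epsilon^E\frac{du}{\Delta+u/H}=H\ln\frac{E+H\Delta}{\epsilon+H\Delta}\le\min\Big\{\frac E\Delta,\;H\ln\frac E\epsilon\Big\}, \tag{2}$$

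$$C_x(\epsilon)=\sum_a\big(1+\phi_\epsilon(\Delta(x,a))\big),\qquad C(\epsilon)=\max_xC_x(\epsilon). \tag{3}$$

The main result is Theorem 3. It assumes that each state has an optimal action with an optimistic initial value, that $E$ and $H$ are known, and that $\epsilon\le E/(2H)$. It gives a deterministic algorithm that backs up best actions only and returns a policy within $\epsilon$ of optimal after $O(C(\epsilon)\log\log(4E/\epsilon))$ backups per state. For example, if optimal actions are unique and all other gaps are at least $\Delta_{\min}$, then

$$C(\epsilon)\le H\ln(E/\epsilon)+A\,(1+E/\Delta_{\min}). \tag{4}$$

The horizon and the number of actions now appear in separate terms, whatever the transition structure. The gain is large when most gaps are much larger than $E/H$. When all gaps vanish, $C$ is of the order of the usual bound for VI.

Four further results complete the picture: (1) the initialisation requirement of [3] is weakened to a condition that is exact for backups which never raise a value; (2) in discounted problems, a bound on the span of $V^*$ can replace a good initial table; (3) a lower bound matches Equation 3 for every list of gaps when $1/2\le\gamma<1$, while VI, BAO and BAOnce fail to attain it; and (4) the maximum in Equation 3 cannot be replaced by the average for rules which, like ours, back up best actions without raising values and observe only the table.

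Several ingredients are borrowed. Best-action backups come from [2], [3], and re-evaluating only the largest stale upper bound is also the principle of Minoux's lazy greedy method [10]. Updates that move in one direction only are due to Singh and Gullapalli [11]. Our initial condition is an MDP counterpart of admissibility along one optimal path in heuristic search [12]. Sums of inverse gaps are familiar from regret bounds [13], where they have a statistical origin. To our knowledge, the pacing rule of Section IV and the resulting complexity bounds are new.

Section II fixes the notation and Section III treats initialisation. Section IV introduces the new rule, Section V proves the main theorem, and Section VI extends it to uninformed initial tables. Lower bounds are in Section VII. The paper is theoretical and reports no experiments.

## II. Background

### A. Backups

There are $S$ non-goal states, and $A$ is the largest number of actions in a state. Goal states, if any, have value zero and are omitted from all vectors. We write

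$$P_{x,a}U=\gamma\sum_{x'}T_{x,a}(x')U(x'),\qquad F_{x,a}U=R_x(a)+P_{x,a}U.$$

Inequalities between vectors are componentwise, and a scalar added to a vector is added to every component. Each $F_{x,a}$ is monotone, and for $t\ge0$,

$$F_{x,a}(U+t)\le F_{x,a}U+t,\qquad F_{x,a}(U-t)\ge F_{x,a}U-t. \tag{5}$$

When $\gamma=1$ we make the standard stochastic shortest path (SSP) assumptions. Some policy is proper, i.e., reaches a goal with probability one from every state, and every improper policy has value $-\infty$ in some state. Then $V^*$ is finite, $V^*(x)=\max_aF_{x,a}V^*$, and every policy that attains these maxima is proper [14]. An action is *optimal* if its gap is zero.

A *plain* backup is Equation 1. A *clipped* backup is

$$Q(x,a)\leftarrow\min\{Q(x,a),\,F_{x,a}V\},$$

and its *drop* is the amount by which $Q(x,a)$ decreases. Either kind is a *best-action* backup if $Q(x,a)=V(x)$ just before it. Ties may be broken arbitrarily.

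### B. Initialisation and Horizon

*Definition 1:* A table $Q$ is *weakly optimistic* if every state $x$ has an optimal action $a$ with $Q(x,a)\ge V^*(x)$. Its *error* is $\max_x(V(x)-V^*(x))$.

All other entries of a weakly optimistic table are unrestricted.

*Lemma 1:* Let $g\ge0$, and suppose that every state $x$ has an optimal action $a_x$ with $Q(x,a_x)\ge V^*(x)-g$. Then these inequalities, and hence $V\ge V^*-g$, hold after any sequence of backups.

*Proof:* The inequalities give $V\ge V^*-g$. By Equation 5, $F_{x,a_x}V\ge V^*(x)-g$, so the next backup preserves them. ■

The following definition lets us treat discounted and undiscounted problems together. It is a variant of the classical weighting by expected hitting times [15].

*Definition 2:* Given $E>0$, a number $H>0$ is a *horizon* if some vector $w$ with $0\le w\le1$ satisfies

$$w(x)-P_{x,a}w\ge\frac1H-\frac{\Delta(x,a)}E\qquad\text{for all }x,a. \tag{6}$$

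Taking $a$ optimal shows that $H\ge1$. The algorithms never use $w$.

*Lemma 2:*

1) If $\gamma<1$, then $1/(1-\gamma)$ is a horizon.
2) If $\gamma=1$, all rewards are at most $-c<0$, and $M\ge\max\{E,\|V^*\|_\infty\}$, then $M/c$ is a horizon.
3) In every SSP problem, all sufficiently large numbers are horizons.

*Proof:* For 1), take $w=1$. For 2), take $w=-V^*/M$. Then

$$w(x)-P_{x,a}w=\frac{-R_x(a)-\Delta(x,a)}M\ge\frac cM-\frac{\Delta(x,a)}E.$$

For 3), let $h(x)$ be the largest expected number of steps to a goal when only optimal actions are used. All such policies are proper, so $h$ is finite, and $h(x)\ge1+P_{x,a}h$ for optimal $a$. Take $H\ge\|h\|_\infty$ and $w=h/H$. Equation 6 holds for optimal actions. For the other actions its left side is at least $(1-\|h\|_\infty)/H$, which suffices once $H\ge E\|h\|_\infty/\Delta(x,a)$. ■

The *slack* of a vector $W$ at $(x,a)$ is $s(x,a)=W(x)-F_{x,a}W$. For $0<e\le E$, put $W_e=V^*+(e/2)w$. By Equation 6, this vector and its slacks satisfy

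$$V^*\le W_e\le V^*+\frac e2,\qquad s(x,a)=\Delta(x,a)+\frac e2\big(w(x)-P_{x,a}w\big)\ge\frac12\Big(\Delta(x,a)+\frac eH\Big). \tag{7}$$

## III. Initialisation for Best-Action Backups

The first theorem covers BAO, BAOnce and any other rule that keeps returning to the best actions of every state.

*Theorem 1:* Consider a sequence of plain or clipped backups in which every state receives infinitely many best-action backups. If the initial table is weakly optimistic, then $V\to V^*$. If all backups are clipped, the converse also holds.

*Proof:* Lemma 1 gives $V\ge V^*$ throughout. Fix any $E>0$, a horizon, and $e\in(0,E]$. Let $W=W_e$, and let $\sigma>0$ be its smallest slack.

Suppose that $V\le W+t$ at some moment, where $t\ge0$. By Equation 5 and induction, this inequality persists, and every later backup at $x$ writes a value of at most $W(x)+t-\sigma$. While $V(x)$ exceeds that level, a best-action backup must therefore choose an action that has not been backed up since that moment. Once every state has received $A$ further best-action backups, we have $V\le W+t-\sigma$. After finitely many repetitions, $V\le W\le V^*+e/2$ holds permanently. Since $e$ is arbitrary, $V\to V^*$.

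Conversely, suppose that clipped backups give $V\to V^*$. Entries never increase, so $V\ge V^*$ throughout. In state $x$, some action $a$ receives infinitely many best-action backups. Just before each of them, $Q(x,a)=V(x)\ge V^*(x)$. Hence $Q(x,a)\ge V^*(x)$ at all times, including the start. Each of these backups writes a value of at most $F_{x,a}V$, which tends to $Q^*(x,a)$. Thus $Q^*(x,a)\ge V^*(x)$, and $a$ is optimal. ■

## IV. Pacing the Backups of Best Actions

BAO and BAOnce can waste work for opposite reasons. BAO may revise many actions in every sweep because they all follow a slowly converging successor. BAOnce may hold up the whole computation while one state rejects its poor actions, one per sweep.

Algorithm 1 lies between these rules. A state may make many backups in one visit, but it pays for each of them in instalments over the following sweeps. The larger the drop, the longer the repayment period. A very small drop ends the visit at once, whereas large drops allow it to continue.

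**Algorithm 1:** Phase$(e,N)$

1. Set $\delta=e/N$, and set all *loads* $\ell(x,j)$ to zero.
2. For sweeps $j=1,\dots,N$, visit every state $x$ once, in any order. During the visit, repeat the following while $\ell(x,j)<1$:
   - Make a clipped best-action backup at $x$, and let $\rho$ be its drop.
   - If $\rho>e$, the backup is *deep* and adds no load.
   - Otherwise it is *charged*. Set $\tau=\max\{1,\lfloor\rho/\delta\rfloor\}$ and add $1/\tau$ to each of $\ell(x,j),\dots,\ell(x,j+\tau-1)$.

With a heap of Q-values in each state and a calendar of expiring charges, the bookkeeping takes $O(1+\log A)$ operations per backup and $O(1)$ per visit.

*Theorem 2:* From any table, Phase$(e,N)$ terminates and makes fewer than $4N$ charged backups in each state. Suppose further that $W$ has positive slacks $s(x,a)$, that $V\le W+e$ at the start, and that

$$N>3e\max_x\sum_a\frac1{s(x,a)}. \tag{8}$$

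Then $V\le W$ at the end.

*Proof:* We first count backups. During sweep $j$, the loads $\ell(x,j),\ell(x,j+1),\dots$ form a non-increasing sequence, because each charge covers an interval that starts no later than $j$. A charge is added only when $\ell(x,j)<1$, so all loads stay below 2. Since $\tau\le N$, only the first $2N-1$ loads of a state can be non-zero. Each charged backup adds exactly 1 to their sum, which gives the bound $4N$.

By Lemma 1 with a large enough $g$, the values $V$ are bounded below. A deep backup starts from an entry equal to $V(x)$ and lowers it by more than $e$. There are therefore finitely many deep backups, and the phase terminates.

For the second claim, put $t_j=e-j\delta$. We show by induction that $V\le W+t_j$ after sweep $j$. The case $j=0$ is the hypothesis. Assume the claim for all earlier sweeps, and suppose that the visit to $x$ in sweep $j$ ends with

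$$V(x)>W(x)+t_j. \tag{9}$$

Values never increase, so Equation 9 also held at all earlier times in the phase.

Consider any backup that contributes to $\ell(x,j)$. Say that it was made in sweep $i\le j$, that it lowered $Q(x,a)$ from $q$ to $q-\rho$, and that its charge has length $\tau$. Then $j-i+1\le\tau$, and so $t_{i-1}\le t_j+\tau\delta$. At the time of the backup, $V\le W+t_{i-1}$ and $q=V(x)$. Consequently,

$$W(x)+t_j<q\le W(x)+t_j+\tau\delta, \tag{10}$$

$$q-\rho\le F_{x,a}(W+t_{i-1})\le W(x)-s(x,a)+t_j+\tau\delta. \tag{11}$$

Equation 11 and the left side of Equation 10 give $s(x,a)<\rho+\tau\delta$. The definition of $\tau$ gives $\rho<(\tau+1)\delta$. Hence $s(x,a)<3\tau\delta$, that is,

$$\frac1\tau<\frac{3\delta}{s(x,a)}. \tag{12}$$

By Equation 8, the right side is below 1. So $\tau>1$, which means that $\tau=\lfloor\rho/\delta\rfloor$ and $\rho\ge\tau\delta$. The right side of Equation 10 now yields $q-\rho\le W(x)+t_j$. By Equation 9, action $a$ cannot be best again up to the end of the visit in sweep $j$.

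Each action thus contributes at most one charge to $\ell(x,j)$. Equations 12 and 8 give

$$\ell(x,j)\le\sum_a\frac{3\delta}{s(x,a)}<1.$$

This contradicts the fact that the visit has ended. The induction is complete, and $t_N=0$. ■

To apply the theorem with $W=W_e$, define

$$K(e)=\max_x\sum_a\frac e{\Delta(x,a)+e/H}.$$

Each summand is non-decreasing in $e$.

*Corollary 1:* Let the table be weakly optimistic with error at most $e\le E$, and let $N>6K(e)$. Then Phase$(e,N)$ ends with error at most $e/2$. An action that receives a deep backup never becomes best again under clipped backups.

*Proof:* The first claim follows from Equation 7 and Theorem 2. A deep backup takes an entry from at most $V^*(x)+e$ to below $V^*(x)$, whereas $V(x)\ge V^*(x)$ always holds by Lemma 1. ■

## V. Performance Bounds for Paced Value Iteration

The gaps are unknown, so the length of a phase has to be guessed, and success has to be verified. Algorithm 2 doubles a budget until a final check is passed. The check measures changes in Q-values as well as in $V$, a precaution identified in Section IV of [3].

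**Algorithm 2:** Paced value iteration, with inputs $Q,E,H,\epsilon$

Set $\eta=\epsilon/(8H)$, $L=\lceil\log_2(E/\eta)\rceil$ and $B=\max\{A,L\}$. Repeat the following *round*, keeping the table and doubling $B$ after each unsuccessful round.

1. For $i=1,\dots,L$, run Phase$(e_i,\lceil B/i\rceil)$ with $e_i=2^{1-i}E$. Abandon the round as soon as some state has made more than $A$ deep backups in it.
2. Visit each state $x$ once. Make clipped best-action backups until one has drop at most $\eta$, but make no more than $A$. Let $\pi(x)$ be the last action backed up.
3. If every state found a drop of at most $\eta$, and no $V(x)$ fell by more than $\eta$ during step 2, return $V$ and $\pi$.

*Theorem 3:* Consider a discounted MDP or an SSP problem. Let the initial table be weakly optimistic with error at most $E$, let $H$ be a horizon, and let $0<\epsilon\le E/(2H)$. Then Algorithm 2 stops after

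$$O\big(C(\epsilon)\,\log\log(4E/\epsilon)\big)$$

backups in each state, where the implied constant is absolute. All of these are best-action backups. The output satisfies

$$V-\epsilon\le V^\pi\le V^*\le V,$$

and $\pi$ is proper when $\gamma=1$.

*Proof:* By Lemma 1 and clipping, $V^*\le V\le V^*+E$ throughout.

*Any output is correct.* Let $V$ be the returned vector, and let $\tilde V$ be the vector just before the last backup at $x$ in step 2. The conditions in step 3 give $\tilde V\le V+\eta$ and

$$V(x)\le\tilde V(x)\le F_{x,\pi(x)}\tilde V+\eta\le F_{x,\pi(x)}V+2\eta.$$

Let $P$ be the matrix with rows $P_{x,\pi(x)}$. Put $\Delta_\pi(x)=\Delta(x,\pi(x))$ and $u=V-V^*\ge0$. The last display says that $(I-P)u\le2\eta-\Delta_\pi$. Since $\epsilon/2=4H\eta\le E/2$, Equation 6 gives $(I-P)(\epsilon w/2)\ge4\eta-\Delta_\pi/2$. Thus $\zeta=\epsilon w/2-u$ satisfies $(I-P)\zeta\ge2\eta+\Delta_\pi/2$, and therefore

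$$\sum_{k=0}^{n-1}P^k(2\eta+\Delta_\pi/2)\le\zeta-P^n\zeta.$$

The right side is bounded in $n$, and $\eta>0$. Hence $P^n\to0$, so $\pi$ is proper if $\gamma=1$. In the limit,

$$V^*-V^\pi=\sum_{k\ge0}P^k\Delta_\pi\le2\zeta\le\epsilon-2u.$$

It follows that $V-V^\pi\le\epsilon$.

*A large budget succeeds.* Put $\epsilon'=2^{-L}E\le\eta$. For every $\Delta\ge0$,

$$\frac{e_i}{\Delta+e_i/H}\le2\int_{e_i/2}^{e_i}\frac{du}{\Delta+u/H}.$$

Sum this over the actions of a state and over the first $i$ phases. The left side is non-increasing in the phase index, so $iK(e_i)<2C(\epsilon')$. If $B\ge12C(\epsilon')$, it follows that

$$\lceil B/i\rceil>6K(e_i)\qquad\text{for all }i\le L. \tag{13}$$

By Corollary 1 and induction, phase $i$ of such a round starts with error at most $e_i$ and ends with error at most $e_i/2$. No action has two deep backups in the round, so the round is not abandoned.

Step 2 then starts with error at most $\eta$, and no $V(x)$ can fall by more than $\eta$. A drop larger than $\eta$ takes an entry below $V^*(x)$, after which that action is never best. By Lemma 1, this can happen to at most $A-1$ actions of a state. The check in step 3 is therefore passed.

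*Cost.* By Theorem 2, the number of backups in one state during any round is at most

$$4\sum_{i=1}^L\lceil B/i\rceil+(A+1)+A\le(11+4\ln L)B.$$

Let $\lambda=\log_2(E/\epsilon)$. Then $\lambda\ge\log_2(2H)\ge1$, so $L\le2\lambda+3\le5\lambda$. The function $v\mapsto\phi_{2^{-v}E}(\Delta)$ is increasing and concave, and it vanishes at zero. Hence $C(\epsilon')\le5C(\epsilon)$.

We also have $C(\epsilon)\ge A$. Since every state has an optimal action, $C(\epsilon)\ge\lambda\ln2$. The first budget is thus at most $8C(\epsilon)$, the last is at most $120C(\epsilon)$, and their total is at most $240C(\epsilon)$. Multiplying by $11+4\ln(5\lambda)$ proves the bound. ■

## VI. Planning without an Informed Initial Table

Theorem 3 is strongest when $E$ is small, as with a good heuristic or in replanning. With rewards in $[0,1]$, the uninformed table $Q\equiv1/(1-\gamma)$ can have an error of order $H$, which brings the horizon back into the terms $E/\Delta$. A bound on the span of $V^*$ removes this difficulty, because phases can be used to search for a good constant table.

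*Theorem 4:* Let $\gamma<1$ and $H=1/(1-\gamma)$, and let all rewards lie in $[0,1]$. Suppose that a number $D\in(0,H]$ with $\max V^*-\min V^*\le D$ is known, and let $0<\epsilon\le D/H$. Define $C(\epsilon)$ with $E=5D$. Then the output guarantee of Theorem 3 can be obtained, using only resets to constant tables and clipped best-action backups, with

$$O\Big(C(\epsilon)\big[\log(H/D)+\log\log(20D/\epsilon)\big]\Big)$$

backups and entry resets per state.

*Proof:* Run Algorithm 2 with $E=5D$, and begin every round with the following bisection. Start from $c_-=0$ and $c_+=H$. While $c_+-c_->D$, take the midpoint $c$, reset $Q\equiv c$, and run Phase$(2D,B)$. Interrupt the phase as soon as some $V(x)<c-D$. Set $c_+=c$ if it is interrupted, and $c_-=c$ otherwise. After the bisection, reset $Q\equiv c_+$ and carry out steps 1 to 3. Deep backups made during the bisection do not count towards abandoning the round.

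First, $c_+\ge\max V^*$ for every budget. Indeed, if $g=\max V^*-c>0$, then Lemma 1 gives $V\ge V^*-g\ge c-D$, so there is no interruption. The table handed to step 1 is therefore optimistic. The correctness argument in Theorem 3 used only $V\ge V^*$ and Equation 6, so any output is correct.

Next, let $B\ge12C(\epsilon')$. Equation 13 gives $B>6K(5D)\ge6K(2D)$. Suppose that $c\ge\max V^*+3D$, and put $W=V^*+t$ with $t=c-\min V^*-2D\ge D$. Then $\min W=c-2D$, so the phase starts with $V\le W+2D$. The slacks of $W$ are at least

$$\Delta+D/H\ge(\Delta+2D/H)/2.$$

By Theorem 2, an uninterrupted phase would end with $\min V\le c-2D$. The phase is therefore interrupted. It follows that $c_-<\max V^*+3D$ throughout, and at the end $c_+<\min V^*+5D$. Step 1 starts with error at most $E$, and the round succeeds.

Finally, a deep backup during the bisection puts an entry below $c-2D$, so that action cannot be backed up again before an interruption. One bisection step thus costs at most $4B+A$ backups and $A$ entry resets per state. There are at most $\lceil\log_2(H/D)\rceil$ steps per round. Summing over budgets as in Theorem 3 gives the result. ■

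With unique optimal actions, the cost per state is thus $H+A(1+D/\Delta_{\min})$, up to logarithmic factors.

## VII. Lower Bounds

Throughout this section, $\gamma<1$ and $H=1/(1-\gamma)$.

### A. Arbitrary Sequences of Backups

*Theorem 5:* Let $\gamma\ge1/2$ and $0<\epsilon<E$. Prescribe any non-negative gaps $\Delta(x,a)$, with at least one zero in each state. There is an MDP with these gaps, and an optimistic table with error $E$, for which every sequence of backups that reaches error $\epsilon$ makes at least $C_x(\epsilon)/3$ backups in each state $x$. The backups may be plain or clipped, and need not be best-action backups.

*Proof:* Let every action be a self-loop with reward $-\Delta(x,a)$. Then $V^*=0$, and the gaps are as prescribed. Start from $Q\equiv E$.

Fix an action with gap $\Delta$ and current entry $q$. Since $V(x)\ge q$, a backup leaves the positive quantity $q+H\Delta$ at no less than $\gamma$ times its previous value. The number $n$ of backups needed to obtain $q\le\epsilon$ therefore satisfies

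$$n\ge\frac{\phi_\epsilon(\Delta)}{H\ln(1/\gamma)}\ge\gamma\,\phi_\epsilon(\Delta)\ge\frac{\phi_\epsilon(\Delta)}2.$$

Also $n\ge1$, so $3n\ge1+\phi_\epsilon(\Delta)$. Sum over the actions. ■

When all states have the same list of gaps, Theorem 3 is therefore optimal up to its double logarithm. This holds even against a schedule that knows $V^*$ and may back up any action.

### B. VI, BAO and BAOnce

The next result shows that a new rule was needed to obtain Theorem 3.

*Theorem 6:* For every $H\ge4$ and $A\ge3$, there is a deterministic MDP with an optimistic table of error $E=1$ such that $C(\epsilon)\le3A+H\ln(1/\epsilon)$ for all $\epsilon\in(0,1)$, whereas Gauss-Seidel VI, BAO and BAOnce each need $\Omega(SAH)$ backups in total to reach error $1/2$. This holds for every fixed order of states.

*Proof:* Let $n=\lfloor H/4\rfloor$, so that $\gamma^{2n}>1/2$. There are $S=2n+2$ non-goal states.

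- States $z_1$ and $z_2$ each have one action, which leads to the other state with reward 0 and has initial value 1.
- Each of $y_1,\dots,y_n$ has $A-1$ *decoys*, which lead to $z_1$ with reward 0 and have initial value 1. It also has an action to the goal, whose reward and initial value are $1/2$.
- Each of $x_1,\dots,x_n$ has a *chain* action from $x_i$ to $x_{i-1}$, with reward 0 and initial value 1, where $x_0$ is the goal. It also has $A-1$ *bad* actions to the goal with reward $-1$. Their initial values are distinct numbers in $(\gamma^{2i},\gamma^{2i-1})$.

The optimal value is $1/2$ at the states $y_i$ and zero elsewhere. Optimal actions are unique and all other gaps are at least $1/2$, so Equation 4 gives the bound on $C$.

Under VI or BAO, $V(z_1)\ge\gamma^{2k}$ after sweep $k$. At least $n$ complete sweeps are therefore needed. At the start of each visit to $y_i$ in these sweeps, its decoys have a common value above $1/2$. They are all best, and both methods back up all of them. This costs $n^2(A-1)$ backups.

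For BAOnce, suppose that $i\ge2$ and that $x_{i-1}$ still has an untouched bad action. Then $V(x_{i-1})$ has always exceeded $\gamma^{2i-2}$. The chain entry of $x_i$ thus exceeds $\gamma^{2i-1}$, and no bad action of $x_i$ is best. The states must therefore finish their bad actions one after another.

A visit touches at most one new bad action, because their initial values are distinct. Hence at least $n(A-2)$ complete sweeps pass before $x_n$ finishes. Until then, $V(x_n)>\gamma^{2n}>1/2$. Every sweep costs at least $S$ backups. ■

In this example, the decoys attain the maximum of the full Bellman backup during the first $n-1$ sweeps of VI. An elimination test that retains current maximisers cannot remove them in that time.

### C. The Maximum over States

In total, Theorem 3 pays for $S\max_xC_x$ backups, while Theorem 5 forces only a constant fraction of $\sum_xC_x$. This difference is unavoidable for rules of our type. Call a rule *table-driven* if it makes only clipped best-action backups and chooses them, possibly at random, from $E$, $H$, $\epsilon$ and the history of its choices and tables. Algorithm 2 is table-driven.

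*Theorem 7:* Let $H\ge6$, $A\ge H$ and $S>H^2$. There is a distribution over deterministic MDPs, with a common optimistic table of error $E=1$, such that every instance has $\sum_xC_x(1/2)=O(SA)$, but every table-driven rule needs $\Omega(SAH)$ backups in expectation to reach error $1/2$.

*Proof:* Put $n=S-1$ and $k=\lfloor H/6\rfloor$, so that $\gamma^{2k+1}>1/2$. Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,n\}$.

A hub state $z$ has $k$ actions. Action $j$ leads to $y_{i_j}$ with reward 0 and has initial value $\gamma^{2j}$. Each of $y_1,\dots,y_n$ has $A-1$ decoys, which lead to $z$ with reward 0 and have initial value 1. It also has an exit to the goal with initial value $1/2$. The exit reward is $-1$ if the state was drawn, and $1/2$ otherwise.

The hub and the drawn states have optimal value zero. Together they contribute at most $(k+1)A(1+H)=O(SA)$ to $\sum_xC_x(1/2)$. In every other state, the exit is optimal and the decoys have gap $1/2$, so $C_x(1/2)\le3A+H$. This proves the first claim.

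Let $\theta_j$ be the first time at which $Q(z,j)<\gamma^{2j}$, and put $\theta_0=0$. Hub action $j$ cannot be best before $\theta_{j-1}$, so these times occur in order. Before $\theta_k$, we have $V(z)\ge\gamma^{2k}$. During that period the error exceeds $1/2$, all decoy entries exceed $1/2$, and no exit is backed up. We may assume that $\theta_k$ is almost surely finite.

At time $\theta_{j-1}$, all decoy entries are at least $\gamma^{2j-1}$. Lowering $Q(z,j)$ requires $V(y_{i_j})<\gamma^{2j-1}$. State $y_{i_j}$ must therefore receive at least $A-1$ backups between $\theta_{j-1}$ and $\theta_j$.

Fix the random choices of the rule and the indices $i_1,\dots,i_{j-1}$. Consider the fictitious run in which backups of hub actions $j,\dots,k$ have no effect. It never backs up an exit, so it does not depend on $i_j,\dots,i_k$. It agrees with the real run before $\theta_j$.

Rank the states $y_i$ by the time at which they receive their $(A-1)$st backup after $\theta_{j-1}$ in the fictitious run, placing last those that never do. The rank of $y_{i_j}$ is uniform on $\{1,\dots,n\}$, and rank $r$ implies $\theta_j-\theta_{j-1}\ge r(A-1)$. Summing over $j$ gives

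$$\mathbb E[\theta_k]\ge k(A-1)(n+1)/2=\Omega(SAH).\qquad■$$

## VIII. Conclusion

The convergence theorem of Grześ and Hoey has been strengthened in both its hypothesis and its conclusion:

- Optimism is needed for only one optimal action in each state. For clipped backups, this condition is exact.
- Given an error bound $E$ and a horizon $H$, paced best-action backups certify any accuracy $\epsilon\le E/(2H)$ at a cost per state within a double logarithm of $C(\epsilon)$. An action with gap $\Delta>0$ adds at most $1+E/\Delta$ to the sum that defines $C$, however long the horizon.
- For $1/2\le\gamma<1$, no sequence of backups improves on $C(\epsilon)$ by more than a constant in the worst case for a given list of gaps. VI, BAO and BAOnce can be slower than the paced rule by a factor of order $\min\{A,H\}$, up to logarithms.

Two questions remain open. The first is whether the double logarithm, which pays for not knowing the gaps, can be removed. The second is whether a rule that also reads the transition graph can achieve the total cost $\sum_xC_x$ with little scheduling overhead. Theorem 7 excludes this only for table-driven rules.

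## References

[1] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[2] M. Grześ and J. Hoey, "Efficient planning in R-max," in *Proc. of AAMAS*, 2011.

[3] M. Grześ and J. Hoey, "On the convergence of techniques that improve value iteration," in *Proc. of IJCNN*, 2013.

[4] J. MacQueen, "A test for suboptimal actions in Markovian decision problems," *Operations Research*, vol. 15, pp. 559–561, 1967.

[5] N. A. J. Hastings and J. A. E. E. van Nunen, "The action elimination algorithm for Markov decision processes," in *Markov Decision Theory*, Mathematical Centre Tracts 93, 1977.

[6] A. L. Strehl, L. Li, and M. L. Littman, "PAC reinforcement learning bounds for RTDP and Rand-RTDP," AAAI Workshop Tech. Rep. WS-06-11, 2006.

[7] T. Tian, K. Young, and R. S. Sutton, "Doubly-asynchronous value iteration: Making value iteration asynchronous in actions," in *Proc. of NeurIPS*, 2022, arXiv:2207.01613.

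[8] J. Schmalz and F. Trevizan, "Efficient constraint generation for stochastic shortest path problems," in *Proc. of AAAI*, 2024, arXiv:2401.14636.

[9] A. Graur, A. Sidford, and T.-W. Tu, "Randomization for faster exact optimization of discounted Markov decision processes," arXiv:2606.05110, 2026.

[10] M. Minoux, "Accelerated greedy algorithms for maximizing submodular set functions," in *Optimization Techniques*. Springer, 1978, pp. 234–243.

[11] S. Singh and V. Gullapalli, "Asynchronous modified policy iteration with single-sided updates," University of Massachusetts, Tech. Rep., 1993.

[12] E. Karpas and C. Domshlak, "Optimal search with inadmissible heuristics," in *Proc. of ICAPS*, 2012.

[13] M. Simchowitz and K. Jamieson, "Non-asymptotic gap-dependent regret bounds for tabular MDPs," in *Proc. of NeurIPS*, 2019.

[14] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Mathematics of Operations Research*, vol. 16, no. 3, pp. 580–595, 1991.

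[15] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.
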